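# A Sharp Frequency Threshold for Adaptive Observation of a Biased Self-Sensing Active Magnetic Bearing

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the reconstruction of the state, the coil resistance and a constant external load of a single-axis active magnetic bearing from its currents and voltages. The magnets are biased and unsaturated, and the mass $m$ and the magnetic constants are known. Each magnet exerts a force of at most $F$ across an air gap of at least $d$. We determine how fast a persistent flux ripple must be for reconstruction to be possible *whatever its waveform and amplitude*. The answer is $\Omega=2\sqrt{F/(md)}$. At or above this frequency the measurements determine all the unknowns. Below it we construct pairs of periodic motions that no observer can separate. We also bound the permanent distance between their rotor positions, and the bound is exact when the prescribed minimum bias is low enough. Strictly above $\Omega$, an algebraic observer is exact after a finite time. For small ripple $\varepsilon$, and small noise $\delta$ measured in a norm that includes its time integral, the optimal worst-case error has order $\delta/\varepsilon$.

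**Keywords:** adaptive observers | indistinguishable trajectories | self-sensing active magnetic bearings

## 1 Introduction

A self-sensing active magnetic bearing (AMB) infers the rotor position from its coil voltages and currents [2, 3]. An unknown load is a basic obstacle: at standstill, a change of load and a change of position can compensate each other exactly. The flux must therefore vary, and the designer needs to know which variations are enough.

Zarina, Martyukhova, Bobtsov and Ortega [1] recently proposed an Algebraic Swapping Lemma Observer (ASLO) for the single-axis AMB. It recovers the flux when a determinant $\Delta$ of filtered measurements is nonzero, and its asymptotic version requires $\Delta\notin\mathcal L_2$. They point to poor excitation as its main weakness. Their first open problem is an adaptive version that estimates the resistance $R$ and the load $f_e$. In this paper we ask how little excitation *any* such observer can accept.

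Earlier work is of three kinds.

- The nonlinear observers of [1, 4] assume that a regressor is exciting. The later algebraic observer of [5], which is applied to the same AMB, assumes that a lifted linear model is observable. These conditions are sufficient for a particular design.
- The signal injection methods of [6, 7] rest on averaging. They require a sufficiently high frequency and guarantee accuracy up to a residual error.
- The limitations in [8, 9, 10] concern the robustness of linear time-invariant or linear periodic models.

To our knowledge, none of these works gives a frequency condition that is both necessary and sufficient for the nonlinear bearing. We give one for biased, unsaturated operation with known mass and constant load. The condition is uniform over waveforms: we find the least $\Omega$ such that *every* persistent ripple of frequency at least $\Omega$ reveals the state, $R$ and $f_e$. No averaging or small-amplitude assumption is used, and the result covers ripples for which $\Delta$ vanishes.

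We work with the dynamics of two motions that produce the same measurements, an approach used for electric motors in [11, 12]. For the AMB these dynamics form a Hamiltonian system with indefinite kinetic energy. The main step is a sharp global bound on how fast this system can oscillate.

Section 2 states the problem, Section 3 the main result, Section 4 some examples and Section 5 the conclusions. Appendix A contains two technical results and Appendix B the proof of the main result.

**Notation.** $|\cdot|$ denotes the Euclidean norm, and also the length of an interval. On a given interval $J$, $\langle g\rangle:=|J|^{-1}\int_J g\,dt$ and $\|g\|:=\langle|g|^2\rangle^{1/2}$.

## 2 Problem Formulation

### 2.1 Mathematical model

We take the state-space model of [1] and include the load:

$$
N\dot\phi=u-Ry,\qquad m\ddot q=\frac N{c_1}(\phi_1^2-\phi_2^2)+f_e,\qquad y_1=\frac2{c_1}(c_2-q)\phi_1,\qquad y_2=\frac2{c_1}(c_2+q)\phi_2 .
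$$

Here $\phi,u,y\in\mathbb R^2$ are the fluxes, voltages and currents, and $q$ is the position. The voltages are locally integrable and may come from any controller. The constants $c_1,c_2,N,m$ are known, while the constants $R$ and $f_e$ are unknown.

Let $\Phi$ be the largest permitted flux, so that $F:=N\Phi^2/c_1$ is the peak force of one magnet. Let $d\in(0,c_2)$ be the smallest permitted air gap. We measure flux in units of $\Phi$, length in $c_2$, force in $F$, time in $t_0:=\sqrt{mc_2/F}$, current in $2c_2\Phi/c_1$ and voltage in $N\Phi/t_0$. With $R$ rescaled accordingly, the model becomes

$$
\dot\phi=u-Ry,\qquad \ddot q=\phi_1^2-\phi_2^2+f,\qquad y_1=(1-q)\phi_1,\qquad y_2=(1+q)\phi_2. \tag{1}
$$

Put $\gamma:=d/c_2$, and fix a minimum bias $b\in(0,1)$ and a bound $\bar R>0$. A solution of (1) is an *admissible motion* if

$$
0\le\phi_i\le1,\qquad \phi_1+\phi_2\ge b,\qquad |q|\le1-\gamma,\qquad 0<R\le\bar R. \tag{2}
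$$

Its extended state is $x:=\mathrm{col}(\phi,q,\dot q,R,f)\in\mathbb R^6$.

### 2.2 Formulation of the adaptive observation problem

We first say what it means for a ripple to have frequency at least $\omega$.

**Definition 1.** Let $\omega,\varepsilon,B>0$. An admissible motion on $[0,\infty)$ belongs to $\mathcal M(\omega,\varepsilon,B)$ if $\phi=\bar\phi+\dot\chi$, where $\bar\phi$ is constant, $|\chi|\le B$, and

$$
\int_J(c^\top\dot\chi)^2dt\ge\omega^2\int_J(c^\top\chi)^2dt-B, \tag{3}
$$

$$
\int_J|\dot\chi|^2dt\ge\varepsilon^2|J|-B \tag{4}
$$

for every bounded interval $J$ and every unit vector $c\in\mathbb R^2$. The union of these classes over $\varepsilon$ and $B$ is $\mathcal M(\omega)$.

Thus $\varepsilon$ is a lower bound on the rms ripple, and $B$ allows for transients. Necessarily $\bar\phi\in[0,1]^2$, so $\varepsilon\le\sqrt2$.

By Wirtinger's inequality, $\mathcal M(\omega)$ contains every admissible motion whose flux is nonconstant and periodic with period at most $2\pi/\omega$. It also contains those whose ripple is a nonzero finite sum of sinusoids with frequencies at least $\omega$. In both cases an exponentially decaying transient is allowed. There is no rank condition, so the ripple may lie along one direction.

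Two admissible motions on $[0,\infty)$ are *twins* if they have the same $(u,y)$ but different extended states. The *permanent ambiguity* is

$$
A(\omega):=\sup\ \liminf_{t\to\infty}|\hat q(t)-q(t)|,
$$

where the supremum is over twins one of which lies in $\mathcal M(\omega)$.

To treat noise, we define the distance between two records on a window $W=[t_1,t_2]$ as

$$
\max_{t\in W}\ \max\Big\{|\hat y(t)-y(t)|,\ \Big|\int_{t_1}^t(\hat y-y)\Big|,\ \Big|\int_{t_1}^t(\hat u-u)\Big|\Big\}. \tag{5}
$$

The problem is to decide for which $\omega$ the record determines $x$ throughout $\mathcal M(\omega)$, and with what accuracy.

## 3 Main Result

**Proposition 1.** Consider the system (1) under the constraints (2). Let

$$
\Omega:=\frac2{\sqrt\gamma},\qquad\text{which in physical units is}\qquad 2\sqrt{\frac F{md}} .
$$

**C1** If $\omega\ge\Omega$, no motion in $\mathcal M(\omega)$ has a twin.

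**C2** If $0<\omega<\Omega$, there are periodic twins with nonconstant flux and period less than $2\pi/\omega$. Their common resistance can be prescribed. Moreover,

$$
0<A(\omega)\le S(\omega):=\min\Big\{2(1-\gamma),\ \frac{1+\sqrt{1+2\gamma\omega^2}}{\omega^2}-\gamma\Big\},
$$

and $A(\omega)=S(\omega)$ whenever $b\le\gamma/(\gamma+S(\omega))$.

**C3** If $\omega>\Omega$, there is $K=K(\omega,\gamma,b,\bar R)$ with the following property. Take a motion in $\mathcal M(\omega,\varepsilon,B)$ and a window $W\subset[0,\infty)$ with
$$|W|\ge L:=K(1+B)/\varepsilon^3.$$
Every admissible motion on $W$ whose record is within distance $\delta$ of the record of the first satisfies

$$
\max_W|\hat x-x|\le K\,\delta/\varepsilon .
$$

**C4** The order $\delta/\varepsilon$ cannot be improved. Let $\omega\ge\Omega$, $0<\varepsilon\le(1-\gamma)/4$ and $\delta>0$. There are two motions in $\mathcal M(\omega,\varepsilon,1)$ whose records are within distance $\delta$ on every window, and whose positions differ at all times by

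$$
2\min\Big\{\frac{1-\gamma}4,\ \frac{\delta}{3(1+\bar R)\varepsilon}\Big\}.
$$

The proof shows that twins have the same ripple, so both lie in $\mathcal M(\omega)$ if one does. An observer returns the same estimate for both. Hence, for $\omega<\Omega$, every observer has worst-case asymptotic position error at least $A(\omega)/2$ on $\mathcal M(\omega)$. This holds even if it is noncausal, knows $R$ and receives noise-free data.

Above the threshold, C3 yields an adaptive algebraic observer. We parameterize the state by its initial value, as in [13, 14]. For $\vartheta=\mathrm{col}(\phi^0,q^0,v^0,R^0,f^0)\in\mathbb R^6$ define

$$
\phi^\vartheta(t):=\phi^0+\int_0^t(u-R^0y)\,d\tau,\qquad q^\vartheta(t):=q^0+v^0t+\int_0^t(t-\tau)\big[(\phi^\vartheta_1)^2-(\phi^\vartheta_2)^2+f^0\big]d\tau,
$$

$$
V_t(\vartheta):=\int_0^t\Big(\big[y_1-(1-q^\vartheta)\phi_1^\vartheta\big]^2+\big[y_2-(1+q^\vartheta)\phi_2^\vartheta\big]^2\Big)d\tau .
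$$

The function $V_t$ is a polynomial of degree at most six. Its coefficients are iterated integrals of the measurements, so no signal is differentiated.

**Corollary 1.** Let the motion lie in $\mathcal M(\omega,\varepsilon,B)$ with $\omega>\Omega$, and let $t\ge L$. Then $x(0)$ is the only zero of $V_t$ for which $(\phi^\vartheta,q^\vartheta,R^0)$ satisfies (2) on $[0,t]$. If instead the record on $[0,t]$ has an error of size at most $\delta$ in the distance (5), any admissible motion fitting it within $\delta$ estimates $x$ with error at most $2K\delta/\varepsilon$.

*Proof.* Such a zero defines an admissible motion with the same record, so C3 applies with $\delta=0$. The second statement follows from C3 and the triangle inequality. ∎

The threshold is a worst case over waveforms and operating points, and particular slower ripples may still be informative. Also, the observer requires solving a nonconvex problem. It shows that the limit can be reached, but we make no claim that it is computationally efficient or that $L$ is minimal.

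## 4 Illustrative Examples

### 4.1 A pair in closed form

Let $\varphi\in[1/2,1)$, $a>0$ and $\psi(t):=\varepsilon\cos\omega t$. Define

$$
\phi^\pm=\begin{bmatrix}\varphi(1\pm a)+\psi\\ \varphi(1\mp a)-\psi\end{bmatrix},\qquad q^\pm=\pm a-\frac{4\varphi}{\omega^2}\psi,\qquad f^\pm=\mp4\varphi^2a, \tag{6}
$$

with $u^\pm=\dot\phi^\pm+Ry^\pm$. The magnetic force is $4\varphi\psi\pm4\varphi^2a$, so both motions solve (1). They are admissible for small $a$ and $\varepsilon$, and substitution gives

$$
y^+-y^-=-2a\Big(1-\frac{4\varphi^2}{\omega^2}\Big)\psi\begin{bmatrix}1\\1\end{bmatrix},\qquad u^+-u^-=R(y^+-y^-). \tag{7}
$$

For $\varepsilon=0$ this is the ambiguity at standstill. For $\omega=2\varphi$ the two motions are twins despite the persistent ripple. The value $2\varphi$ is the unstable pole of the centered, current-driven bearing with bias flux $\varphi$.

This family has frequencies below $2=\sqrt\gamma\,\Omega$. The twins of Appendix B that approach $\Omega$ have one magnet near peak flux and minimum gap, with the other almost off.

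### 4.2 Comparison with the ASLO

Let $\mathcal F$ be the first-order filter of [1]. In the present units, and up to exponentially decaying terms, the signals derived in [1, Appendix B] are

$$
w_3=(1-\mathcal F)[2\phi_2-y_2],\qquad w_4=(1-\mathcal F)[2\phi_1-y_1],\qquad\Delta=w_3\mathcal F[w_4]-w_4\mathcal F[w_3].
$$

Take $q=0$, $f=0$ and $\phi_1=\phi_2=3/4+\varepsilon\cos\omega t$, with $0<\varepsilon\le1/4$. Then $w_3=w_4$ up to transients, so $\Delta\in\mathcal L_2$ at every frequency, and the convergence condition of [1] fails. For $\omega>\Omega$, Corollary 1 nevertheless recovers the state and both parameters. On the other hand, the flux formula of [1] does not use the mechanical equation, whereas our result does.

### 4.3 Numerical values

Take $c_2=0.5$ mm, $d=0.25$ mm, $F/m=100\ \mathrm{m/s^2}$ and $b\le1/3$. Then $\Omega/2\pi\approx201$ Hz, and C2 gives the following values.

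| $\omega/\Omega$ | 0.5 | 0.75 | 0.9 |
|---|---|---|---|
| $A(\omega)$ | 433 µm | 122 µm | 38 µm |

## 5 Conclusions and Future Work

For a biased, unsaturated single-axis AMB with known mass, we have found the exact frequency from which every persistent flux ripple determines the state, the resistance and a constant load. It depends only on the peak force, the mass and the minimum gap. No adaptive extension of the ASLO, or of any other observer, can work for all ripples above a lower frequency. Strictly above the threshold, finite-time reconstruction is possible with a noise gain of optimal order.

Three problems remain open:

- a recursive observer of low order under the same hypothesis;
- the shortest observation window, and the behavior of $K$ as $\omega\downarrow\Omega$;
- the threshold for coupled axes.

## Appendix A. Two Technical Results

### A.1 Lyapunov's center theorem [15, Chapter 9]

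Consider an equilibrium of a smooth Hamiltonian system with two degrees of freedom. Suppose its linearization has eigenvalues $\pm i\nu_+$ and $\pm i\nu_-$, where $\nu_+>0$ and $\nu_-/\nu_+$ is not an integer. Then there is a family of nonconstant periodic orbits that shrink to the equilibrium, with periods tending to $2\pi/\nu_+$. The Hamiltonian need not be definite.

### A.2 An oscillation lemma

For $|\beta|\le1$, $z>0$ and $|s|\le1$, define

$$
X:=\frac{1-s}z,\qquad Y:=\frac{\beta(1+s)}z,\qquad h:=X+\beta Y,\qquad G:=X^2-Y^2,\qquad D:=1-\beta^2 .
$$

These satisfy

$$
zh=1+\beta^2-Ds,\qquad \beta X+Y=\frac{2\beta}z,\qquad DG=h^2-\frac{4\beta^2}{z^2}. \tag{A1}
$$

**Lemma 1.** Fix positive $k,z_0,z_1,\omega$ with $\omega^2z_0>4k$. There is a constant $C$, depending only on these four numbers, with the following property.

Let $J$ be a compact interval and $\sigma,B\ge0$, with
$$\rho^2:=\sigma^2+(1+B)/|J|\le1.$$
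Let $z,s\in C^2(J)$ and $\chi\in C^1(J,\mathbb R^2)$. Let $\beta\in[-1,1]$, $a_1,a_2\in\mathbb R$ and $p\in\mathbb R^2$ be constants. Assume that on $J$:

- **H1** $z_0\le z\le z_1$, $|s|\le1$, $X\le k$ and $\beta Y\le k$.
- **H2** $|\ddot z-2h-a_1|\le\sigma$, $|\ddot s-G-a_2|\le\sigma$ and $|\mathrm{col}(X,Y)-p-\dot\chi|\le\sigma$.
- **H3** $|\chi|\le B$, and (3) holds on $J$ for every unit vector $c$.

Then $\|\dot\chi\|^2\le C\rho^2$.

*Proof.* Put $\Lambda:=\|\dot\chi\|$ and $E:=\rho\Lambda+\rho^2$. It suffices to prove $\Lambda^2=O(E)$. All implied constants depend only on $k,z_0,z_1,\omega$.

*Step 0: preliminary bounds.* We have $|J|\ge1$, and $X,Y,h,G$ are $O(1)$. Since $z=O(1)$ and $\ddot z=a_1+O(1)$, a second difference over a unit interval gives $a_1=O(1)$. Hence $\ddot z$ and $\dot z$ are $O(1)$. The same holds for $a_2,\ddot s,\dot s$. Averaging the last inequality of H2 gives $p=O(1)$.

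In every integration by parts below, the boundary term is $O((1+B)/|J|)$, hence $O(\rho^2)$.

Let $w:=2(\chi_1+\beta\chi_2)$ and $\bar h:=p_1+\beta p_2$. By H2,
$$2(h-\bar h)=\dot w+O(\sigma),\qquad G=p_1^2-p_2^2+O(|\dot\chi|+\sigma).$$
The means of $\ddot z,\ddot s,\dot w$ are $O(\rho^2)$. Eliminating the constants in H2 by averaging, we get

$$
\ddot z=\dot w+O(\rho)\ \text{ pointwise},\qquad\|\ddot z\|+\|\ddot s\|+\|h-\bar h\|=O(\Lambda+\rho). \tag{A2}
$$

On $[z_0,z_1]$, $z$ is a Lipschitz function of $1/z$. The second identity in (A1) and H2 therefore give

$$
|\beta|\,\|z-\langle z\rangle\|=O\big(\|\beta\dot\chi_1+\dot\chi_2\|+\sigma\big). \tag{A3}
$$

*Step 1: an integral identity.* Compute $\langle\ddot z\ddot s\rangle$ in two ways, substituting from H2 first for $\ddot z$ and then for $\ddot s$. Integration by parts and (A2) give
$$2\langle\dot s\dot h\rangle=\langle\dot z\dot G\rangle+O(E).$$
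By (A1), $D\dot s=-(z\dot h+h\dot z)$ and $D\dot G=2h\dot h+8\beta^2\dot z/z^3$. Multiplying by $D$ thus yields

$$
\Big\langle z\dot h^2+2h\dot h\dot z+\frac{4\beta^2}{z^3}\dot z^2\Big\rangle=O(E). \tag{A4}
$$

*Step 2: a multiplier.* As in the S-procedure, we will add a constant multiple of the frequency inequality to (A4). Choose $\tau>0$ with $(4+2\tau)k<\omega^2z_0$. Put $\mu:=k(D+\tau)$ and

$$
Q(\xi_1,\xi_2):=z\xi_1^2+2(h+\mu)\xi_1\xi_2+\Big(\frac{4\beta^2}{z^3}+\mu\omega^2\Big)\xi_2^2 .
$$

Using (A1), $0\le X\le k$ and $h\le2k$, we find

$$
\begin{aligned}
(h+\mu)^2-\frac{4\beta^2}{z^2}&=D\big[(X+k)^2-(Y-k\beta)^2\big]+k\tau(2h+2kD+k\tau)\\
&\le k^2\big[4D+\tau(4+2D+\tau)\big]\le\mu k(4+2\tau).
\end{aligned}
$$

So the determinant of $Q$ is at least $k\tau[\omega^2z_0-(4+2\tau)k]>0$. Its coefficients are bounded and $z>0$. Hence, for some $\kappa>0$ depending only on $k,z_0,z_1,\omega$,

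$$
Q(\xi_1,\xi_2)\ge2\kappa(\xi_1^2+\xi_2^2). \tag{A5}
$$

*Step 3: $\dot h$ and $\beta\dot z$ are small.* Define $\beta_0>0$ by $4\beta_0^2/z_0^3=\kappa$. Set $\eta:=\dot z$ if $|\beta|\ge\beta_0$, and $\eta:=w$ otherwise. In both cases $\eta=O(1+B)$, and $\dot\eta$ differs from both $\ddot z$ and $\dot w$ by $O(\rho)$.

We have $\|\eta\|^2\le\|w\|^2+O(E)$. This is trivial in the second case. In the first, (A2) and (A3) give

$$
\|\dot z\|^2-\|w\|^2\le2\langle\dot z(\dot z-w)\rangle=-2\big\langle(z-\langle z\rangle)(\ddot z-\dot w)\big\rangle+O(\rho^2)=O(E).
$$

By H3, $\omega^2\|w\|^2\le\|\dot w\|^2+O(\rho^2)$. Also,
$$\|\dot w\|^2=2\langle\dot\eta(h-\bar h)\rangle+O(E)=-2\langle\eta\dot h\rangle+O(E).$$
Combining these three facts,

$$
\omega^2\|\eta\|^2+2\langle\eta\dot h\rangle\le O(E). \tag{A6}
$$

Next,

$$
\langle2h\dot h(\dot z-\eta)\rangle=-\langle(h^2-\bar h^2)(\ddot z-\dot\eta)\rangle+O(\rho^2)=O(E), \tag{A7}
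$$

and in both cases $4\beta^2\eta^2/z^3\le4\beta^2\dot z^2/z^3+\kappa\eta^2$. Adding $\mu$ times (A6) to (A4) therefore gives
$$\langle Q(\dot h,\eta)\rangle\le\kappa\|\eta\|^2+O(E).$$
By (A5), $\|\dot h\|^2+\|\eta\|^2=O(E)$. Then (A7) shows that the middle term of (A4) is $O(E)$, so

$$
\|\dot h\|^2+\beta^2\|\dot z\|^2=O(E). \tag{A8}
$$

*Step 4: two components of the ripple are small.* Let $c$ be $\mathrm{col}(1,\beta)$ or $\mathrm{col}(\beta,1)$, and put $g:=c^\top\mathrm{col}(X,Y)$. Then $g=h$ or $g=2\beta/z$, so $\|\dot g\|^2=O(E)$ by (A8). H2 and integration by parts give
$$\|c^\top\dot\chi\|^2=-\langle(c^\top\chi)\,\dot g\rangle+O(E),$$
while H3 gives $\omega\|c^\top\chi\|\le\|c^\top\dot\chi\|+O(\rho)$. Therefore

$$
\|\dot\chi_1+\beta\dot\chi_2\|^2+\|\beta\dot\chi_1+\dot\chi_2\|^2=O(E). \tag{A9}
$$

Choose $\beta_1\in(0,1)$ such that $\lambda:=4k/(\beta_1^2z_0)<\omega^2$. If $|\beta|<\beta_1$, the two vectors $c$ are uniformly independent, and (A9) finishes the proof.

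*Step 5: the case $|\beta|\ge\beta_1$.* Put $\bar z:=\langle z\rangle$ and $\tilde s:=s-\langle s\rangle$. By (A3) and (A9), $\|z-\bar z\|=O(\sqrt E)$.

From $zh\ge2\beta^2$ and $h\le2k$ we get $z\ge\beta_1^2/k$. Together with $z\ge z_0$, this gives $4/\bar z^2\le\lambda$. Consequently $|\partial G/\partial s|\le\lambda$ at $z=\bar z$, for all $|s|\le1$. Using H2 and $\langle\tilde s\rangle=0$,

$$
\|\dot s\|^2=-\langle\tilde s\,\ddot s\rangle+O(\rho^2)\le\lambda\|\tilde s\|^2+O(\sqrt E\,\|\tilde s\|+E).
$$

Hence $\|\dot s\|\le\sqrt\lambda\,\|\tilde s\|+O(\sqrt E)$.

On the other hand, $s=1-zX$, H2 and $\langle\dot\chi_1\rangle=O(\rho^2)$ imply $\|\tilde s+\bar z\dot\chi_1\|=O(\sqrt E)$. By H3, $\omega\bar z\|\chi_1\|\le\|\tilde s\|+O(\sqrt E)$. Integrating by parts once more,

$$
\|\tilde s\|^2=\bar z\langle\chi_1\dot s\rangle+O(\sqrt E\,\|\tilde s\|+E)\le\frac{\sqrt\lambda}\omega\|\tilde s\|^2+O(\sqrt E\,\|\tilde s\|+E).
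$$

Since $\sqrt\lambda<\omega$, we obtain $\|\tilde s\|^2=O(E)$, and so $\|\dot\chi_1\|^2=O(E)$. With (A9), this gives $\Lambda^2=O(E)$. ∎

## Appendix B. Proof of Proposition 1

### B.1 Reduction of a pair of motions

Consider two admissible motions on an interval $J$, one of which is the restriction of a motion in $\mathcal M(\omega,\varepsilon,B)$. Let $\theta\ne0$ be a value of $\hat\phi-\phi$, and suppose that

$$
|\hat\phi-\phi-\theta|\le\delta_1,\qquad|\hat y-y|\le\delta_1\qquad\text{on }J. \tag{B1}
$$

Exchanging the coils while reversing the signs of $q$ and $f$ preserves (1)–(4). We may also exchange the two motions. So we can assume $\theta=\alpha\,\mathrm{col}(1,-\beta)$, with $0<\alpha\le1$ and $|\beta|\le1$. Define

$$
z:=\frac{\hat q-q}\alpha,\qquad s:=\frac{\hat q+q}2,\qquad P:=\frac{\hat\phi+\phi}2,\qquad\tilde\phi:=\hat\phi-\phi,\qquad v:=\frac{\delta_1}\alpha .
$$

The output equations give

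$$
\hat y_1-y_1=(1-s)\tilde\phi_1-(\hat q-q)P_1,\qquad\hat y_2-y_2=(1+s)\tilde\phi_2+(\hat q-q)P_2. \tag{B2}
$$

Hence $|zP_1-(1-s)|\le3v$ and $|zP_2-\beta(1+s)|\le3v$. If $v\le\gamma/6$, then (2) implies

$$
\gamma-3v\le z\le3/b,\qquad\mathrm{col}(X,Y)=P+O(v). \tag{B3}
$$

The mechanical equations give

$$
\alpha\ddot z=2P_1\tilde\phi_1-2P_2\tilde\phi_2+\hat f-f,\qquad\ddot s=P_1^2-P_2^2+\tfrac14(\tilde\phi_1^2-\tilde\phi_2^2)+\tfrac12(\hat f+f).
$$

Moreover, $P$ differs from either flux by a constant plus $O(\delta_1)$, and $\delta_1\le v$. So H2 holds with $\sigma=O(v)$, where the constant depends only on $\gamma$. H3 holds by Definition 1.

### B.2 Proof of claim C1

Consider twins, one of which lies in $\mathcal M(\omega,\varepsilon,B)$, for any $\omega>0$. Then $\dot{\tilde\phi}=(R-\hat R)y$. Since $y_1+y_2\ge\gamma b$ and $\tilde\phi$ is bounded, we get $\hat R=R$, and $\tilde\phi$ equals a constant $\theta$.

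If $\theta=0$, then (B2) gives $\hat q=q$, hence $\hat f=f$, and the motions coincide. So $\theta\neq0$, and Section B.1 applies with $v=0$.

In particular $\mathrm{col}(X,Y)=P$ and $\hat\phi_1=X+\alpha/2=(1-q)/z$. As $\hat\phi_1\le1$,

$$
z\ge1-q\ge\gamma+(\hat q-q),\qquad \hat q-q=\alpha z\ge\alpha\gamma>0 .
$$

Take any $e$ with $0<e<\liminf_{t\to\infty}(\hat q-q)$. For all large $t$,
$$z\ge z_0:=\max\{\gamma+e,\ e/\alpha\}.$$

Set $k:=1-\alpha/2$. Then $X\le k$. Also $0\le Y\le1-\alpha|\beta|/2$, so $\beta Y\le|\beta|(1-\alpha|\beta|/2)\le k$. Thus H1 holds for all large $t$.

We have $\alpha\ge e/z_0$, and the function $4/z-2e/z^2$ decreases for $z>e$. Therefore

$$
\frac{4k}{z_0}\le\frac4{z_0}-\frac{2e}{z_0^2}\le\nu(e)^2,\qquad\text{where}\quad\nu(e):=\frac{\sqrt{2(2\gamma+e)}}{\gamma+e}.
$$

Suppose $\omega>\nu(e)$. Lemma 1 with $\sigma=0$, together with (4), gives $\varepsilon^2|J|\le B+C(1+B)$ on arbitrarily long intervals $J$. This is impossible, so

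$$
\omega\le\nu(e). \tag{B4}
$$

The function $\nu$ is strictly decreasing and $\nu(0)=\Omega$. Hence $\omega<\Omega$, which proves C1. ∎

### B.3 Proof of claim C2

*Upper bound.* Solving (B4) for $e$ gives
$$\gamma+e\le\big(1+\sqrt{1+2\gamma\omega^2}\big)/\omega^2.$$
By (2), also $e\le2(1-\gamma)$. Hence $A(\omega)\le S(\omega)$.

*Construction of twins.* Take constants $\alpha>0$, $\beta\in(0,1)$, $a_1,a_2$, and a solution with $z>0$ of

$$
\ddot z=2h+a_1,\qquad\ddot s=G+a_2. \tag{B5}
$$

Define

$$
q^\pm:=s\pm\frac{\alpha z}2,\qquad\phi_1^\pm:=\frac{1-q^\mp}z=X\pm\frac\alpha2,\qquad\phi_2^\pm:=\frac{\beta(1+q^\mp)}z=Y\mp\frac{\alpha\beta}2 .
$$

Both signs give the same currents,
$$y_1=\frac{(1-q^+)(1-q^-)}z,\qquad y_2=\frac{\beta(1+q^+)(1+q^-)}z.$$
The fluxes differ by a constant, so for any $R$ the voltages $u=\dot\phi^\pm+Ry$ also agree. The magnetic forces are $G+\alpha^2D/4\pm\alpha h$. Thus both motions solve (1), with the constant loads
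$$f^\pm=a_2-\alpha^2D/4\pm\alpha a_1/2.$$

The system (B5) is Hamiltonian, with $H=p_zp_s+zG-a_1s-a_2z$. Any point $(z,s)$ is an equilibrium for a suitable choice of $a_1,a_2$. The Jacobian of the right-hand side of (B5) is

$$
-\frac2z\begin{bmatrix}h&D\\G&h\end{bmatrix}.
$$

By (A1), the linearization has eigenvalues $\pm i\nu_+$ and $\pm i\nu_-$, where

$$
\nu_\pm^2=\frac2z\Big(h\pm\sqrt{h^2-4\beta^2/z^2}\Big).
$$

Now let $e$ satisfy

$$
0<e<S(\omega),\qquad b<\frac\gamma{\gamma+e}. \tag{B6}
$$

For small $\zeta>0$, choose the equilibrium and the constants by

$$
q^+=1-\gamma-\zeta,\quad q^-=q^+-e,\quad s=\frac{q^++q^-}2,\quad z=\frac{1-q^-}{1-\zeta},\quad\alpha=\frac ez,\quad\beta=\zeta .
$$

Then $\phi_1^+=1-\zeta$. As $\zeta\to0$, we have $\phi_1^-\to\gamma/(\gamma+e)>b$, and $\phi_2^\pm\to0$ through positive values. So for small $\zeta$ the flux and position constraints in (2) hold strictly for both motions.

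In the same limit $z\to\gamma+e$ and $h\to(\gamma+e/2)/(\gamma+e)$. Hence $\nu_+\to\nu(e)>\omega$, while $\nu_-\to0$ through positive values. Fix a small $\zeta$ for which $0<\nu_-<\nu_+$ and $\nu_+>\omega$.

Lyapunov's center theorem now gives nonconstant periodic solutions of (B5), arbitrarily close to the equilibrium, with period less than $2\pi/\omega$. They define admissible twins whose separation $\alpha z(t)$ is uniformly as close to $e$ as we wish. Their flux is nonconstant, because $(X,Y)$ determines $(z,s)$ when $\beta\ne0$. Hence $A(\omega)\ge e$.

Since $b<1$, every small $e>0$ satisfies (B6), so $A(\omega)>0$. If $b\le\gamma/(\gamma+S(\omega))$, every $e\in(0,S(\omega))$ satisfies (B6), so $A(\omega)=S(\omega)$. ∎

### B.4 Proof of claim C3

In this proof, constants depend only on $\omega,\gamma,b,\bar R$. Since $\omega^2\gamma>4$, we can fix $k>1$ and $z_0\in(0,\gamma)$ with $\omega^2z_0>4k$. Put $z_1:=3/b$.

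*Nearly constant flux difference.* Assume (B1) on an interval of length $L_0:=C_0(1+B)/\varepsilon^2$, where $C_0\ge4$. Then $(1+B)/L_0\le1/2$.

By Section B.1 there is $v_0>0$ such that, for $v\le v_0$, H1–H3 hold with $\sigma=O(v)$ and $\sigma^2\le1/2$. Lemma 1 and (4) give

$$
\varepsilon^2-\frac{\varepsilon^2}{C_0}\le C\Big(\sigma^2+\frac{\varepsilon^2}{C_0}\Big).
$$

For $C_0\ge2(1+C)$ this yields $\varepsilon=O(v)$. If $v>v_0$, the same conclusion follows from $\varepsilon\le\sqrt2$. Since $|\theta|\le\sqrt2\,\alpha$, in both cases

$$
\varepsilon|\theta|\le C_1\delta_1. \tag{B7}
$$

*Unknown resistance.* Let $|W|\ge L_0$, $M:=\max_W|\tilde\phi|$ and $r:=\hat R-R$. We have

$$
\dot{\tilde\phi}=(\hat u-u)-\hat R(\hat y-y)-ry. \tag{B8}
$$

Integrate over $W$, add the two components and use $y_1+y_2\ge\gamma b$. This gives

$$
|r|=O\big((M+\delta)/|W|\big). \tag{B9}
$$

Suppose $M>0$. Choose $J\subset W$ of length $L_0$ containing a point where $|\tilde\phi|=M$, and let $\theta$ be the value of $\tilde\phi$ there. By (B8) and (B9), condition (B1) holds with $\delta_1=O(\delta+ML_0/|W|)$. So (B7) gives

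$$
\varepsilon M\le C_2\big(\delta+ML_0/|W|\big).
$$

For $K$ large, $|W|\ge K(1+B)/\varepsilon^3$ implies $|W|\ge\max\{L_0,\,2C_2L_0/\varepsilon\}$. Hence $M\le2C_2\delta/\varepsilon$, which also holds if $M=0$.

*The remaining coordinates.* By (B9), $r=O(\delta/\varepsilon)$. By (B2) and $P_1+P_2\ge b$, we have $\hat q-q=O(\delta/\varepsilon)$ on $W$. Finally,
$$\ddot{\hat q}-\ddot q=\hat f-f+O(M).$$
A second difference over a unit interval gives $\hat f-f=O(\delta/\varepsilon)$, and then $\dot{\hat q}-\dot q=O(\delta/\varepsilon)$ on $W$. Enlarging $K$ proves C3. ∎

### B.5 Proof of claim C4

Use the pair (6) with

$$
\varphi=\tfrac12,\qquad a:=\min\Big\{\frac{1-\gamma}4,\ \frac\delta{3(1+\bar R)\varepsilon}\Big\}.
$$

Since $\omega>2$ and $a,\varepsilon\le(1-\gamma)/4$, both motions satisfy (2). They lie in $\mathcal M(\omega,\varepsilon,1)$, with $\chi=(\varepsilon/\omega)\sin(\omega t)\,\mathrm{col}(1,-1)$.

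By (7), the difference $y^+-y^-$ and its integral over any interval have norm at most $2\sqrt2\,a\varepsilon$. So on every window the distance (5) is at most $3(1+\bar R)a\varepsilon\le\delta$, while $q^+-q^-=2a$. ∎
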